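\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calh}{\mathcal H}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The least condition number of polynomial kernel matrices on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolation with the polynomial kernels $(a+\langle x,y\rangle)^p$ leads to linear systems that are observed to be severely ill-conditioned. Since the shift $a$, the degree $p$ and the points are all free, one may hope that a good choice removes the problem.

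This paper determines how much can be gained on the real line. For $N\geq2$ and $p\geq N-1$, we prove that the least spectral condition number of the unscaled kernel matrix, over all $a>0$ and all sets of $N$ real points, lies between $C^{-1}\gamma^N e^{N^2/(Cp)}$ and $C\gamma^N e^{CN^2/p}$. Here $C$ is an absolute constant and $\gamma=4.0303\ldots$ solves $\gamma^{-1/2}+\gamma^{-9/2}+\gamma^{-25/2}+\dots=1/2$. The upper bound is realized by explicit points, which are defined like the Chebyshev points with an ellipse in place of the circle. The same number $\gamma$ gives the sharp bound, uniform in $a$ and $p$, for the normalized power function of optimally placed points in $[-1,1]$.

We also prove that the growth remains exponential, with a base that we do not optimize, if the univariate kernel translates are rescaled. Finally, if $N$ is the dimension of the space of polynomials of degree at most $p$ on $\R^d$, we show for every $d$ that the least condition number is $(3+2\sqrt2)^p$ up to powers of $N$.
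\end{abstract}

\section{Introduction}\label{sec:intro}
Kernel methods reduce the interpolation of scattered data to a symmetric linear system. Given a positive definite kernel $k$, points $X:=\{x_j\}_{j=1}^N$ and values $y\in\R^N$, the so-called direct method computes the interpolant as
\begin{equation}\label{eq:system}
s(x):=\sum_{j=1}^N \alpha_j k(x,x_j),\qquad A\alpha=y,\qquad A:=(k(x_i,x_j))_{i,j=1}^N .
\end{equation}
A small worst-case error forces a small eigenvalue of $A$ \cite{Schaback1995,Wendland2005}, and so the parameters of a kernel are usually tuned to balance accuracy and conditioning. For the Gaussian kernel, for example, $A$ can be brought as close to the identity as one wishes by making the kernel narrow.

The polynomial kernels $k_{a,p}(x,y):=(a+\langle x,y\rangle)^p$ were studied from the point of view of interpolation by Elefante, Erb, Marchetti, Perracchione, Poggiali and Santin \cite{Elefante2022}. They characterize the unisolvent sets and the native spaces. In particular, on the real line and for $a>0$, the matrix $A$ of $N$ distinct points is invertible exactly when $p\geq N-1$. In their experiments on $[-1,1]$ the direct method breaks down already for small $N$, and they replace it by the RBF-QR algorithm. They leave open the estimation of the power function, and the way in which $p$ should be chosen to balance accuracy and stability. It is thus natural to ask if the breakdown is caused by the particular parameters and points, which leads to the following quantity.

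\begin{definition}[Least condition number]\label{def:kappa}
For integers $N\geq 2$ and $p\geq N-1$, let $\kappa(N,p)$ be the infimum of the spectral condition number $\cond(A)$ of $A=((a+x_ix_j)^p)_{i,j=1}^N$, over all $a>0$ and all pairwise distinct $x_1,\dots,x_N\in\R$.
\end{definition}

Extremal problems of this kind are classical for Vandermonde matrices \cite{Gautschi1988}. The closest result is that of Beckermann \cite{Beckermann2000}, who proved that the least condition number of a real positive definite Hankel matrix of order $N$ grows like the $N$th power of a constant close to $3.210$, with upper and lower bounds that differ by a factor of order $N$. This does not apply here, since $A$ is the Gram matrix of a rectangular Vandermonde matrix whose monomials carry exponentially varying weights. For kernels, there are nearly sharp error bounds for fixed power series kernels \cite{Karvonen2022}, factorial lower bounds on the condition number for a fixed Gaussian kernel \cite{Karvonen2026}, and eigenvalue asymptotics in the flat limit \cite{Barthelme2021}. In Definition~\ref{def:kappa} the kernel changes with $N$, and the optimum is found far from the flat limit. We are not aware of earlier estimates of $\kappa(N,p)$.

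In this paper we prove that, with an absolute constant $C$ and for all $N\geq2$ and $p\geq N-1$,
\begin{equation}\label{eq:main}
C^{-1}\gamma^N e^{N^2/(Cp)}\leq \kappa(N,p)\leq C\gamma^N e^{CN^2/p},
\end{equation}
where $\gamma=4.0303\ldots$ is the unique solution in $(1,\infty)$ of
\begin{equation}\label{eq:gamma}
\sum_{j=0}^\infty \gamma^{-(2j+1)^2/2}=\frac12 .
\end{equation}
Thus the optimum over all parameters and real points has the exact order $\gamma^N$, with no polynomial factor, and a degree of order at least $N^2$ is necessary and sufficient to reach it.

After collecting some background in Section~\ref{sec:background}, we show in Section~\ref{sec:error} that for every $a>0$ and $p\geq n$ there are $n$ points whose squared power function on $[-1,1]$ is at most $Cn^{-1/2}\gamma^{-n}(a+1)^p$ (Theorem~\ref{thm:power}). We refine the argument in Section~\ref{sec:lower} to obtain the lower bound in \eqref{eq:main}. In Section~\ref{sec:upper} we construct points that give the upper bound (Theorem~\ref{thm:main}), and deduce that the error bound is sharp as well. Section~\ref{sec:variants} treats rescaled bases on the line, and the minimal degree in any dimension. It also explains why no such lower bound holds for two-sided scalings, or for unrestricted points and degrees in $\R^d$, $d\geq2$. Open questions are discussed in Section~\ref{sec:conclusions}.

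\section{Background on the polynomial kernels and on elliptic functions}\label{sec:background}
Throughout the paper $C$ denotes a large absolute constant, which may change from one occurrence to the next. We assume $a>0$, and until Section~\ref{sec:minimal} we work on the real line, where $a=0$ would give a matrix of rank at most one.

\subsection{The polynomial kernels}
The native space $\calh_{a,p}$ of $k_{a,p}$ consists of the polynomials $f(z)=\sum_{j=0}^p f_jz^j$ with the norm
\begin{equation}\label{eq:norm}
\|f\|^2:=\sum_{j=0}^p \frac{|f_j|^2}{d_j},\qquad d_j:=\binom pj a^{p-j},
\end{equation}
see \cite[Section 4.1]{Elefante2022}. We allow complex coefficients and arguments, so that the reproducing kernel is $(a+z\bar\zeta)^p$. The Cauchy--Schwarz inequality and $1+t\leq e^t$ give, for $z\in\C$,
\begin{equation}\label{eq:pointwise}
|f(z)|^2\leq (a+|z|^2)^p\|f\|^2\leq (a+1)^p e^{c(|z|^2-1)}\|f\|^2,\qquad c:=\frac{p}{a+1}.
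\end{equation}
The power function of a finite set $Y\subset\R$ is the worst-case interpolation error on the unit ball of $\calh_{a,p}$. Since interpolation is an orthogonal projection, it equals
\[
P_{Y,a,p}(x)=\sup\{|f(x)|:\ \|f\|\leq1,\ f_{|Y}=0\}.
\]
It decreases when points are added. We write $\|\cdot\|_\infty$ for the maximum norm on $[-1,1]$, so that $\|P_{\emptyset,a,p}\|_\infty^2=(a+1)^p$.

Let $\lambda_1\geq\dots\geq\lambda_N$ be the eigenvalues of $A$. We have $A=SS^*$, where $S:\calh_{a,p}\to\C^N$ is the evaluation map on $X$. By the min-max principle, for every subspace $L\subset\calh_{a,p}$ of codimension at most $n<N$,
\begin{equation}\label{eq:minmax}
\lambda_1=\sup_{\|f\|\leq1}\sum_{j=1}^N|f(x_j)|^2,\qquad
\lambda_{n+1}\leq\sup_{f\in L,\ \|f\|\leq1}\sum_{j=1}^N|f(x_j)|^2 .
\end{equation}
Replacing $(X,a)$ with $(X/r,a/r^2)$, $r>0$, multiplies $A$ by $r^{-2p}$ and leaves $\cond(A)$ unchanged. We call this operation a dilation by $r$.

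\subsection{Elliptic functions and the constant $\gamma$}\label{sec:elliptic}
We use standard facts from \cite[Chapters 19, 20, 22]{NIST}. Let $K,K',E$ be the complete elliptic integrals and $\sn,\cn,\dn$ the Jacobi functions of modulus $\mu$, where $\mu\in(0,1)$ is the unique number with
\begin{equation}\label{eq:mu}
\mu K=\pi/2 .
\end{equation}
In terms of the nome $q:=e^{-\pi K'/K}$ we have $2\mu K/\pi=(2\sum_{j\geq0}q^{(j+1/2)^2})^2$ and $2K/\pi=(1+2\sum_{j\geq1}q^{j^2})^2$. The first identity and \eqref{eq:gamma} show that $q=\gamma^{-2}$, and the second one then determines $1/\mu=2K/\pi$. Setting $h:=K'/2$ and $\beta:=2E/\pi$, we obtain from these series and from $1<E<\pi/2$ that
\begin{equation}\label{eq:numbers}
\log\gamma=2\mu h,\qquad 4<\gamma<4.1,\qquad 5/4<1/\mu<2,\qquad 2/\pi<\beta<1 .
\end{equation}
Approximate values are $\mu\approx0.7927$ and $\beta\approx0.8167$.

In the strip $|\im u|<K'$ the function $\cn$ is holomorphic, and $\cn u=\cn v$ holds if and only if $u\equiv\pm v$ modulo $4K$. Since $4K\mu=2\pi$, the function $\cos\mu u$ has the same property. Hence $\cos\mu u\mapsto\cn u$ is a conformal map that preserves $[-1,1]$ and sends Bernstein ellipses onto the domains
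\[
G_s:=\{\cn u:\ |\im u|<s\},\qquad 0<s<K' .
\]
In particular $\Gamma:=\partial G_h$ is an analytic Jordan curve, and
\begin{equation}\label{eq:dist}
\dist(\partial G_s,[-1,1])\geq s^2/C,\qquad 0<s\leq h .
\end{equation}
Every even, $4K$-periodic and holomorphic function of $u$ in $|\im u|<s$ is a holomorphic function of $\cn u\in G_s$. From now on $z$ and $u$ are always related by $z=\cn u$, $\im u\geq0$. We define
\[
\Phi(u):=\frac1\mu\int_0^u\dn^2 v\,dv,\qquad Z(u):=\Phi(u)-\beta u,\qquad V:=|z|^2-1-2\im\Phi(u)+2\beta h .
\]
Since $\beta=E/(\mu K)$, the function $\mu Z$ is the Jacobi zeta function, which is odd, $2K$-periodic, and real on $\R$. The next lemma contains the properties of $\Gamma$ on which both inequalities in \eqref{eq:main} are based.

\begin{lemma}\label{lemma:curve}
The following statements hold.
\begin{enumerate}[(i)]
\item On the line $\im u=h$ the function $|z|^2$ is not constant, it satisfies $1/4<|z|^2<3$, and $2\im Z(u)=|z|^2-1$. Moreover, $V$ and its gradient vanish there.
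\item There is $h_1\in(h,K')$ such that $V\geq(\im u-h)^2/C$, $\im\Phi(u)\geq0$ and $|z|<2$ for $0\leq\im u\leq h_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use $\cn'=-\sn\dn$ and
\[
\sn(u-iK')=\frac1{\mu\sn u},\qquad \cn(u-iK')=\frac{i\dn u}{\mu\sn u}.
\]
On the line $\im u=h$ we have $\bar u=u-iK'$, and thus $|\sn u|^2=1/\mu$ and $|z|^2=(i/\mu)\sn' u/\sn u$. The function $\sn$ is real on $\R$ and has two simple zeros per period $4K$ in $|\im u|<h$. By the argument principle and symmetry, the integral of $\sn'/\sn$ over a period of the line is $-2\pi i$. It follows that $|z|^2=|1-\sn^2u|$ ranges over $[1/\mu-1,1/\mu+1]\subset(1/4,3)$, and that its mean value is $\pi/(2\mu K)=1$.

The same identities give, for $0<\im u<K'$,
\[
\frac{\partial V}{\partial u}=\cn\bar u\,\cn'u+\frac i\mu\dn^2u=\cn'u\,\big(\cn\bar u-\cn(u-iK')\big).
\]
Here $\cn'u\neq0$, and both $\bar u$ and $u-iK'$ have imaginary part in $(-K',0)$. So the gradient of $V$ vanishes if and only if $\im u=h$. On this line $V=|z|^2-1-2\im Z$ is therefore constant. The mean value of $Z$ on the line equals its mean value on $\R$, which is zero, and so the constant is zero. This proves (i).

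The periodic function $V$ attains its minimum on $0\leq\im u\leq h$. There is no critical point in the interior, and on $\R$ the derivative of $V$ with respect to $\im u$ is $-2\Phi'<0$. Hence $V>0$ for $0\leq\im u<h$. On $\im u=h$ the second derivative of $V$ with respect to $\im u$ equals $\Delta V=4|\cn'u|^2>0$, and the first inequality in (ii) follows by compactness. Next, $\im\Phi$ is periodic and harmonic and vanishes on $\R$, while on $\im u=h$ we have $2\im\Phi=|z|^2-1+\beta K'>1/4$, because $K'>\pi/2$. The last two inequalities follow from the maximum principle if $h_1$ is close to $h$.
\end{proof}

\section{Error estimation}\label{sec:error}
To bound a function with prescribed zeros we divide it by a function with the same zeros, which is bounded on $[-1,1]$ and large on a surrounding curve. This is the classical approach to the widths of classes of analytic functions (see e.g. \cite{Fisher1980}). The choice of the curve depends on the ratio between $c=p/(a+1)$ and the number of zeros. We start with small and large ratios, where we obtain the base $e^{\pi/2}=4.81\ldots>\gamma$.

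\begin{lemma}\label{lemma:extreme}
Let $1\leq n\leq p$, and assume that $c\leq n/10$ or $c\geq\pi n/2$. Then there is a set $Y\subset[-1,1]$ of at most $n$ points with $\|P_{Y,a,p}\|_\infty^2\leq Ce^{-\pi n/2}(a+1)^p$.
\end{lemma}
\begin{proof}
If $c\leq n/10$, let $Y$ be the set of zeros of the Chebyshev polynomial $T_n$, and let $\|f\|\leq1$, $f_{|Y}=0$. On $|z|=3$ we have $|T_n|\geq4^n/2$. The maximum principle for $f/T_n$ and \eqref{eq:pointwise} give $\|f\|_\infty^2\leq4\cdot16^{-n}e^{4n/5}(a+1)^p$, and $\log16-4/5>\pi/2$.

Let now $c\geq\pi n/2$. We may assume $m:=\lfloor n/2\rfloor\geq1$, and we set $\nu:=\pi m/c\in(0,1]$. The even function $\zeta(s):=(1-s^2)^{\nu/2}$ is holomorphic for $|s|<1$ and continuous for $|s|\leq1$, and it maps $[0,1]$ onto itself. For $|s|=1$ we have $|1-s^2|=2|\im s|$, so the concavity of $t^\nu$ gives
\[
c(|\zeta(s)|^2-1)\leq\pi m(2|\im s|-1).
\]
For these $s$ we also have $|\cos\pi ms|\geq e^{\pi m|\im s|}/C$, since $\pi ms$ has distance at least $\pi/2$ from the zeros of the cosine. Let $Y:=\{\pm\zeta((j-1/2)/m):1\leq j\leq m\}$. If $\|f\|\leq1$ and $f_{|Y}=0$, the two functions $f(\pm\zeta(s))/\cos\pi ms$ are holomorphic in the disc. By \eqref{eq:pointwise} their squared modulus is at most $Ce^{-\pi m}(a+1)^p$ on its boundary, and hence also for $s\in[0,1]$.
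\end{proof}

In the intermediate range we use the curve $\Gamma$, and replace $T_n$ with the cosine of the following phase.

\begin{lemma}\label{lemma:phase}
Let $1\leq n\leq p$ and $n/20\leq c\leq1.7\,n$. There is an odd function $\Theta$, holomorphic in a neighborhood of $|\im u|\leq h$ and real on $\R$, such that $\Theta(u+4K)=\Theta(u)+2\pi n$ and
\begin{enumerate}[(i)]
\item $\im\Theta(u)\geq n\im u/(40h)$ for $0\leq\im u\leq h$;
\item $n/C\leq\Theta'\leq Cn$ and $|\Theta''|\leq Cn$ on $\R$;
\item $e^{2\im\Theta(u)}\geq\gamma^ne^{n^2/(Cp)}(a+|z|^2)^p(a+1)^{-p}$ for $z\in\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\tau(t):=|\cn(t+ih)|^2-1$ is even, real analytic and $4K$-periodic. By Lemma~\ref{lemma:curve} it is not constant and has values in $(-3/4,2)$. Thus $\tau(t)^2=\sum_{j\geq0}\tau_j\cos j\mu t$, with $\tau_0>0$ and geometrically decaying coefficients. The series
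\[
Z_1(u):=\sum_{j\geq1}\frac{\tau_j\sin j\mu u}{2\sinh j\mu h}
\]
converges in a strip wider than $|\im u|\leq h$, and $2\im Z_1(t+ih)=\tau(t)^2-\tau_0$. We define
\[
\Theta(u):=n\mu u+cZ(u)-\sigma Z_1(u),\qquad \sigma:=\frac{c^2}{140p}\leq\frac c{140}.
\]
By Lemma~\ref{lemma:curve} and \eqref{eq:numbers}, on $\im u=h$ we have
\begin{equation}\label{eq:imtheta}
2\im\Theta=n\log\gamma+c\tau-\sigma\tau^2+\sigma\tau_0\geq n\Big(\log4-1.7\cdot\frac34-1.7\cdot\frac4{140}\Big)\geq\frac n{20}.
\end{equation}
The maximum principle for periodic harmonic functions gives (i). This implies $\Theta'\geq n/(40h)$ on $\R$, and the other bounds in (ii) are clear from the definition. Finally, $\log(1+t)\leq t-t^2/6$ for $-1<t\leq2$. With $t=c\tau/p$ this gives $(a+|z|^2)^p\leq(a+1)^pe^{c\tau-\sigma\tau^2}$ on $\Gamma$. Since $\sigma\tau_0\geq n^2/(Cp)$, the equality in \eqref{eq:imtheta} proves (iii).
\end{proof}

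\begin{lemma}\label{lemma:division}
In the setting of Lemma~\ref{lemma:phase}, let $B$ be holomorphic in a neighborhood of $\overline{G_h}$, with $|B|\geq e^{\im\Theta}/50$ on $\Gamma$. If $f\in\calh_{a,p}$ and $f/B$ is holomorphic in $G_h$, then
\[
|f(x)|^2\leq C|B(x)|^2\,n^{-1/2}\gamma^{-n}e^{-n^2/(Cp)}(a+1)^p\|f\|^2,\qquad x\in G_{h/2}.
\]
\end{lemma}
\begin{proof}
Define $T:\calh_{a,p}\to L_2(\Gamma)$ by $Tf(z):=f(z)(a+|z|^2)^{-p/2}$. Cauchy's formula for $f/B$ and Lemma~\ref{lemma:phase}(iii) give
\begin{equation}\label{eq:cauchy}
|f(x)|^2\leq C|B(x)|^2\gamma^{-n}e^{-n^2/(Cp)}(a+1)^p\|T\|^2\|f\|^2 .
\end{equation}
The kernel of the integral operator $TT^*$ has modulus
\[
\frac{|a+z\bar\zeta|^p}{(a+|z|^2)^{p/2}(a+|\zeta|^2)^{p/2}}
=\Big(1-\frac{a|z-\zeta|^2}{(a+|z|^2)(a+|\zeta|^2)}\Big)^{p/2}
\leq\exp\Big(-\frac{pa|z-\zeta|^2}{2(a+3)^2}\Big).
\]
If $a\geq1$ this is at most $e^{-c|z-\zeta|^2/16}$, and the Schur test on the smooth curve $\Gamma$ gives $\|T\|^2\leq Cn^{-1/2}$. If $a<1$ we only use $\|T\|\leq C$. In this case $p<2c\leq4n$, so the square root of the factor $e^{-n^2/(Cp)}$ in \eqref{eq:cauchy} is already bounded by a multiple of $n^{-1/2}$.
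\end{proof}

These lemmas give an error bound whose constants do not depend on the kernel.

\begin{theorem}\label{thm:power}
For all $a>0$ and $1\leq n\leq p$ there is a set $Y\subset[-1,1]$ of $n$ points with
\[
\|P_{Y,a,p}\|_\infty^2\leq Cn^{-1/2}\gamma^{-n}e^{-n^2/(Cp)}(a+1)^p .
\]
\end{theorem}
\begin{proof}
If $c\leq n/10$ or $c\geq\pi n/2$, this follows from Lemma~\ref{lemma:extreme}, since $e^{\pi/2}>\gamma$ and $n^2/p\leq n$. Otherwise Lemma~\ref{lemma:phase} applies, and $B(z):=\cos\Theta(u)$ is holomorphic near $\overline{G_h}$. By part (i) of that lemma, its zeros in $G_h$ correspond to real $u$, and $|B|\geq\sinh\im\Theta\geq e^{\im\Theta}/50$ on $\Gamma$. Since $\Theta$ increases from $0$ to $\pi n$ on $[0,2K]$, there are $n$ such zeros, and they are simple. We take them as $Y$ and apply Lemma~\ref{lemma:division}, noting that $\|B\|_\infty\leq1$.
\end{proof}

\begin{corollary}\label{cor:rank}
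For all $a>0$, $p\in\N$, all sets of $N$ real points, and $1\leq n<N$, we have $\lambda_{n+1}\leq CNn^{-1/2}\gamma^{-n}\lambda_1$.
\end{corollary}
\begin{proof}
If $n>p$ then $\lambda_{n+1}=0$. Otherwise we dilate so that $\max_j|x_j|=1$, which gives $\lambda_1\geq(a+1)^p$, and use \eqref{eq:minmax} with $L:=\{f:f_{|Y}=0\}$ and $Y$ from Theorem~\ref{thm:power}.
\end{proof}

\begin{remark}
At relative tolerance $\varepsilon\in(0,1)$, the numerical rank of $A$ is thus at most $\log(CN/\varepsilon)/\log\gamma$, however large $p$ is. For real Vandermonde and positive definite Hankel matrices, bounds of order $\log N\log(1/\varepsilon)$ were obtained in \cite{Beckermann2017} from their displacement structure.
\end{remark}

\section{A lower bound on the condition number}\label{sec:lower}
Corollary~\ref{cor:rank} gives $\cond(A)\geq\gamma^N/(C\sqrt N)$. To remove the factor $\sqrt N$, we work on an interval slightly shorter than the one that contains $X$, so that $\lambda_1$ is larger than the maximum of the kernel on this interval by a factor of order $\sqrt N$. Some points are then left outside, and the next lemma modifies $B$ so that it stays bounded at these points too.

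\begin{lemma}\label{lemma:outliers}
There are absolute constants $\eta\in(0,1/4]$ and $n_0$ with the following property. In the setting of Lemma~\ref{lemma:phase}, let $n\geq n_0$ and let $\Xi\subset\R\setminus[-1,1]$ be a finite set with
\begin{equation}\label{eq:outliers}
\sum_{\xi\in\Xi}(|\xi|-1)^{1/2}\leq2\eta,\qquad \sum_{\xi\in\Xi}(|\xi|-1)^{-1/2}\leq3\eta n .
\end{equation}
Then $\Xi\subset G_{h/2}$, and there is a function $B$, holomorphic near $\overline{G_h}$ and with exactly $n$ zeros in $G_h$ counted with multiplicity, such that $|B|\leq C$ on $[-1,1]\cup\Xi$ and $|B|\geq e^{\im\Theta}/4$ on $\Gamma$.
\end{lemma}
\begin{proof}
We use the variable $w:=e^{-i\mu u}$, in which $[-1,1]$ corresponds to $|w|=1$ and $\Gamma$ to $|w|=\rho:=\sqrt\gamma$. The constants $C$ in this proof do not depend on $\eta$, provided that it is small. We have $\cn(is)=-\cn(2K+is)=1+s^2/2+O(s^4)$. So each $\xi\in\Xi$ lies in $G_{h/2}$ and corresponds to a real $w_\xi$, where $\epsilon_\xi:=|w_\xi|-1\in(0,1)$ is comparable to $(|\xi|-1)^{1/2}$. By \eqref{eq:outliers}, $\sum\epsilon_\xi\leq C\eta$ and $\sum1/\epsilon_\xi\leq C\eta n$. We set
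\[
F(w):=e^{-i\Theta(u)}\prod_{\xi\in\Xi}\omega_\xi(w),\qquad \omega_\xi(w):=\frac{w-w_\xi}{w_\xi w-1}.
\]
This function is holomorphic near $1\leq|w|\leq\rho$, has modulus one on $|w|=1$, and vanishes at each $w_\xi$. Its winding number on $|w|=\rho$ is $n$, since each $\omega_\xi$ has both its zero and its pole inside this circle. On the same circle
\[
1-|\omega_\xi(w)|^2=\frac{(w_\xi^2-1)(\rho^2-1)}{|w_\xi w-1|^2}\leq C\epsilon_\xi,
\]
so that for small $\eta$
\begin{equation}\label{eq:Flarge}
|F|\geq\tfrac12e^{\im\Theta}\geq\tfrac12e^{n/40}\qquad\text{on }|w|=\rho .
\end{equation}

On the unit circle we write $F(e^{it})=e^{i\phi(t)}$, where
\[
\phi'(t)=\frac1\mu\Theta'(t/\mu)-\sum_{\xi\in\Xi}\frac{w_\xi^2-1}{|e^{it}-w_\xi|^2}.
\]
Each term of the sum is a Poisson kernel, with maximum at most $3/\epsilon_\xi$ and total variation at most $6/\epsilon_\xi$ over a period. By Lemma~\ref{lemma:phase}(ii) we can therefore fix $\eta$ so small that $n/C\leq\phi'\leq Cn$ and $\int_0^{2\pi}|\phi''|\leq Cn$. An integration by parts then gives $|\int_Ie^{i\phi}|\leq C/n$ for every interval $I$ of length at most $2\pi$. It follows that the conjugate function
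\[
\frac1{2\pi}\int_0^\pi\big(e^{i\phi(t-s)}-e^{i\phi(t+s)}\big)\cot\frac s2\,ds
\]
is bounded by $C$. Indeed, on $[0,1/n]$ the integrand is at most $Cn$ in modulus, and on $[1/n,\pi]$ we integrate by parts, using that $\cot(s/2)$ decreases from at most $2n$ to $0$.

Split the Laurent series as $F=F_++F_-$, where $F_+$ contains the positive powers of $w$. The bound on the conjugate function shows that $|F_\pm|\leq C$ on $|w|=1$. We define
\[
B(z):=F_+(w)+F_+(1/w).
\]
This is even and $4K$-periodic in $u$, and hence holomorphic in $z$ near $\overline{G_h}$. The difference $B-F=F_+(1/w)-F_-(w)$ is holomorphic for $|w|\geq1$, including at infinity, so that $|B-F|\leq C$ for $1\leq|w|\leq\rho$. This gives $|B|\leq C$ on $[-1,1]\cup\Xi$. For large $n$ it also gives $|B-F|\leq|F|/2$ on $|w|=\rho$, by \eqref{eq:Flarge}. Hence $|B|\geq e^{\im\Theta}/4$ on $\Gamma$, and $B$ has $n$ zeros in $G_h$ by the argument principle.
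\end{proof}

An averaging argument shows that every point set has a dilation for which \eqref{eq:outliers} holds and $\lambda_1$ is large. This leads to the following result.

\begin{theorem}\label{thm:lower}
For all $N\geq2$, $p\geq N-1$, $a>0$, and all sets of $N$ distinct real points, $\cond(A)\geq C^{-1}\gamma^Ne^{N^2/(Cp)}$.
\end{theorem}
\begin{proof}
Let $n:=N-1$. Since $N^2/p\leq2N$ and $\cond(A)\geq1$, we may assume that $n$ is large. We dilate so that $\max_j|x_j|=1$. If $c\leq n/10$ or $c\geq\pi n/2$, then Lemma~\ref{lemma:extreme}, \eqref{eq:minmax} and $\lambda_1\geq(a+1)^p$ give $\cond(A)\geq e^{\pi n/2}/(CN)$, which implies the claim. So let $n/10<c<\pi n/2$.

Take $\eta$ from Lemma~\ref{lemma:outliers}. By continuity there is $r_0\in[1-\eta^2,1)$ with
\[
\sum_{|x_j|>r_0}(|x_j|-r_0)^{1/2}=\eta .
\]
We test \eqref{eq:minmax} with the normalizations of the two functions $k_{a,p}(\cdot,\pm r_0)$. Bernoulli's inequality and $1+t\geq2\sqrt t$ give
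\begin{equation}\label{eq:lambda1}
2\lambda_1\geq\sum_{|x_j|>r_0}\frac{(a+r_0|x_j|)^{2p}}{(a+r_0^2)^p}
\geq(a+r_0^2)^p\sum_{|x_j|>r_0}\big(1+c(|x_j|-r_0)\big)\geq2\eta\sqrt c\,(a+r_0^2)^p .
\end{equation}
The function $r\mapsto\sum_{|x_j|>r}(|x_j|-r)^{-1/2}$ has integral $2\eta$ over $[r_0,\infty)$, so it is at most $2\eta n$ at some $r\in[r_0,r_0+1/n]$. For this $r$ we have $(a+r^2)^p\leq e^{12c/n}(a+r_0^2)^p\leq C(a+r_0^2)^p$.

We now dilate by $r$ and keep the notation $X,a,c,\lambda_j$ for the new quantities. The value of $c$ is multiplied by a factor between $1$ and $r^2$, so that $n/20\leq c\leq1.7\,n$. The set $\Xi:=X\setminus[-1,1]$ satisfies \eqref{eq:outliers}, and \eqref{eq:lambda1} gives
\[
\lambda_1\geq C^{-1}\sqrt n\,(a+1)^p .
\]
Let $B$ be the function of Lemma~\ref{lemma:outliers}, and let $L$ be the space of all $f\in\calh_{a,p}$ such that $f/B$ is holomorphic in $G_h$. It has codimension at most $n$. Since $|B|\leq C$ on $X$, Lemma~\ref{lemma:division} and \eqref{eq:minmax} give
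\[
\lambda_N\leq CNn^{-1/2}\gamma^{-n}e^{-n^2/(Cp)}(a+1)^p .
\]
The quotient of the last two bounds is the claim.
\end{proof}

\section{Construction of optimally conditioned sets}\label{sec:upper}
We now show that Theorem~\ref{thm:lower} cannot be improved, apart from the value of $C$.

\begin{definition}[Elliptic points]\label{def:points}
For $N\geq2$ let $X_N^\star:=\{x_j\}_{j=1}^N$, where $x_j:=\cos\varphi_j$ and
\[
\int_0^{\varphi_j}\sqrt{1-\mu^2\sin^2\varphi}\,d\varphi=\frac{2j-1}N\,E .
\]
\end{definition}
Geometrically, take the ellipse of eccentricity $\mu$ whose minor axis is $[-1,1]$, divide its upper half into $N$ arcs of equal length, and project their midpoints onto this axis. Eccentricity zero would give the Chebyshev points. In this section we set
\[
b:=N\mu/\beta\approx0.971\,N,\qquad M:=\gamma^Ne^{-b},
\]
and note that $N/2\leq b\leq1.3\,N$ by \eqref{eq:numbers}. The substitution $\cos\varphi=\cn u$ shows that $x_j=\cn u_j$, where $u_j\in(0,2K)$ solves $b\Phi(u_j)=(j-1/2)\pi$. Since $b\Phi(2K)=N\pi$ and $\Phi'$ is bounded, the numbers $0,u_1,\dots,u_N,2K$ have gaps of size at least $1/(CN)$. Moreover $2b\beta h=N\log\gamma$, so the definition of $V$ reads
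\begin{equation}\label{eq:identity}
e^{2b\im\Phi(u)}e^{-b|z|^2}=Me^{-bV}.
\end{equation}

To bound $\lambda_N$ from below we need interpolants of small norm. We first write down a holomorphic interpolant near $\overline{G_h}$, and then turn it into a polynomial by solving a $\bar\partial$-equation. This is a standard technique for weighted polynomials in the plane (see e.g. \cite{Hedenmalm2021}). It rests on the following case of H\"ormander's theorem \cite[Theorem 4.4.2]{Hormander1990}, where integrals are taken with respect to area: if $\Psi$ is subharmonic on $\C$ and $\int_\C|H|^2e^{-\Psi}<\infty$, then $\partial v/\partial\bar z=H$ has a solution with
\begin{equation}\label{eq:hormander}
\int_\C|v|^2e^{-\Psi}(1+|z|^2)^{-2}\leq\int_\C|H|^2e^{-\Psi}.
\end{equation}

\begin{lemma}\label{lemma:dbar}
There is an absolute constant $N_0$ such that, for $N\geq N_0$ and every unit vector $y\in\R^N$, some polynomial $f$ of degree at most $6N$ satisfies
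\[
\sum_{j=1}^N|f(x_j)-y_j|^2\leq\frac14,\qquad \int_\C|f|^2e^{-b|z|^2}\leq CMN^{-3/2}.
\]
\end{lemma}
\begin{proof}
Let $h_1$ be as in Lemma~\ref{lemma:curve}. The function $B(z):=\cos b\Phi(u)$ is holomorphic in $G_{h_1}$ and satisfies $|B|\leq e^{b\im\Phi}$ there. It vanishes on $X_N^\star$, with $|B'(x_j)|=b\dn u_j/(\mu\sn u_j)\geq N/C$. Therefore
\[
g(z):=B(z)\sum_{j=1}^N\frac{y_j}{B'(x_j)(z-x_j)}
\]
is holomorphic in $G_{h_1}$, and
\[
g(x_j)=y_j,\qquad |g(z)|\leq\frac{CN^{-1/2}e^{b\im\Phi}}{\dist(z,[-1,1])}.
\]
By \eqref{eq:dist} we get $|g|\leq CN^2e^{b\im\Phi}$ outside $G_{1/N}$. The maximum principle extends this bound to $G_{1/N}$, where $0\leq b\im\Phi\leq C$. We use it on $G_{h/2}$, and we use $\dist(z,[-1,1])\geq1/C$ on the rest of $G_{h_1}$. Since $\cn'$ is bounded for $0\leq\im u\leq h_1$, identity \eqref{eq:identity} and Lemma~\ref{lemma:curve}(ii) give
\begin{equation}\label{eq:gnorm}
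\int_{G_{h_1}}|g|^2e^{-b|z|^2}\leq CM\Big(N^4e^{-N/C}+\frac1N\int_\R e^{-N(s-h)^2/C}ds\Big)\leq CMN^{-3/2}.
\end{equation}

Consider the weight
\[
\psi(z):=\begin{cases}
|z|^2-V=2\im\Phi(u)+1-2\beta h,& z\in\overline{G_h},\\
|z|^2,& z\notin\overline{G_h},\ |z|\leq2,\\
4+8\log(|z|/2),&|z|>2.
\end{cases}
\]
It is subharmonic in $G_h$, because $\im\Phi$ is continuous and nonnegative there, zero on $[-1,1]$, and harmonic elsewhere. Outside $[-1,1]$ it is of class $C^1$ by Lemma~\ref{lemma:curve}(i), and piecewise smooth with nonnegative Laplacian. Hence $\psi$ is subharmonic on $\C$. Moreover $\psi\leq|z|^2$ and $b\geq1$, so that
\begin{equation}\label{eq:weights}
e^{-b|z|^2}\leq e^{-b\psi}e^{\psi-|z|^2}\leq Ce^{-b\psi}(1+|z|^2)^{-2}.
\end{equation}

Fix a smooth function $\chi$, independent of $N$, with compact support in $G_{h_1}$ and equal to $1$ near $\overline{G_h}$. On the support of $H:=g\,\partial\chi/\partial\bar z$ we have $\psi=|z|^2$ and $V\geq1/C$. By \eqref{eq:identity} and \eqref{eq:hormander}, there is a solution of $\partial v/\partial\bar z=H$ with
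\begin{equation}\label{eq:vnorm}
\int_\C|v|^2e^{-b\psi}(1+|z|^2)^{-2}\leq CMe^{-N/C}.
\end{equation}
The function $f:=\chi g-v$ is entire, and $\int_{|z|>2}|f|^2|z|^{-8b-4}<\infty$. So it is a polynomial of degree less than $4b+1\leq6N$. The bound on its integral follows from \eqref{eq:gnorm}, \eqref{eq:weights} and \eqref{eq:vnorm}.

Finally, $v=g-f$ is holomorphic in $G_h$. By \eqref{eq:dist}, a disc of radius $1/(CN^2)$ around $x_j$ lies in $G_{1/N}$, where $e^{-b\psi}=Me^{-2b\im\Phi}\geq M/C$. The mean value inequality on this disc and \eqref{eq:vnorm} give $|y_j-f(x_j)|^2=|v(x_j)|^2\leq CN^4e^{-N/C}$, which proves the first claim for large $N$.
\end{proof}

\begin{proposition}\label{prop:eigenvalues}
Let $N\geq2$, $p\geq N-1$ and $a:=p/b$. The kernel matrix of $k_{a,p}$ on $X_N^\star$ satisfies
\[
\lambda_1\leq C\sqrt N\,a^pe^b,\qquad \lambda_N\geq C^{-1}\sqrt N\,\gamma^{-N}e^{-CN^2/p}\,a^pe^b .
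\]
\end{proposition}
\begin{proof}
The spacing of the $u_j$ gives $\sn u_j\geq\min(j,N+1-j)/(CN)$. Bounding $\lambda_1$ by the trace we obtain
\[
\lambda_1\leq a^p\sum_{j=1}^Ne^{bx_j^2}=a^pe^b\sum_{j=1}^Ne^{-b\sn^2u_j}\leq C\sqrt N\,a^pe^b .
\]
Let $y\in\R^N$ be a unit eigenvector for $\lambda_N$. Then $\sum_jy_jk_{a,p}(\cdot,x_j)$ has squared norm $\lambda_N$, and so
\begin{equation}\label{eq:dual}
\Big|\sum_{j=1}^Ny_jf(x_j)\Big|^2\leq\lambda_N\|f\|^2\qquad\text{for all }f\in\calh_{a,p}.
\end{equation}

Assume first that $N\geq N_0$ and $p\geq12N$, and take $f$ from Lemma~\ref{lemma:dbar}. The left-hand side of \eqref{eq:dual} is then at least $1/4$. For $j\leq6N\leq p/2$ the weights in \eqref{eq:norm} satisfy
\[
d_j=a^p\frac{b^j}{j!}\prod_{i=0}^{j-1}\Big(1-\frac ip\Big)\geq a^p\frac{b^j}{j!}e^{-36N^2/p}.
\]
Since $\sum_j|f_j|^2j!/b^j=(b/\pi)\int_\C|f|^2e^{-b|z|^2}$, we get $\|f\|^2\leq Ca^{-p}e^{36N^2/p}MN^{-1/2}$, which proves the claim.

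If $N<N_0$ or $p<12N$, it suffices to show that $\lambda_N\geq C^{-N}a^p$. We have $|x_i-x_j|\geq|u_i-u_j|^2/C\geq(i-j)^2/(CN^2)$, and thus $\prod_{i\neq j}|x_i-x_j|\geq C^{-N}$ for each $j$. So the polynomial $f$ of degree less than $N$ that interpolates $y$ has coefficients bounded by $C^N$. Moreover $d_0=a^p$, and $d_j\geq a^p(b/j)^j\geq2^{-N}a^p$ for $1\leq j<N$. Hence $\|f\|^2\leq C^Na^{-p}$, and \eqref{eq:dual} concludes the proof.
\end{proof}

Combining this proposition with Theorem~\ref{thm:lower} proves our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $N\geq2$ and $p\geq N-1$,
\[
C^{-1}\gamma^Ne^{N^2/(Cp)}\leq\kappa(N,p)\leq C\gamma^Ne^{CN^2/p}.
\]
The upper bound holds for the points $X_N^\star$ and the shift $a=\beta p/(\mu N)$.
\end{theorem}

In particular the choice $p=N^2$, $a=\beta N/\mu\approx1.03\,N$ and $X=X_N^\star$ is optimal up to a constant factor among all degrees, shifts and real points. The same example shows that the error bound of Section~\ref{sec:error} is sharp.

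\begin{corollary}\label{cor:power}
For all $1\leq n\leq p$,
\[
C^{-1}n^{-1/2}\gamma^{-n}e^{-Cn^2/p}\leq\sup_{a>0}\ \inf_{Y\subset[-1,1],\,|Y|=n}\frac{\|P_{Y,a,p}\|_\infty^2}{(a+1)^p}\leq Cn^{-1/2}\gamma^{-n}e^{-n^2/(Cp)} .
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:power}. For the lower bound we use Proposition~\ref{prop:eigenvalues} with $N:=n+1$. For every $Y$ we have $\lambda_N\leq N\|P_{Y,a,p}\|_\infty^2$ by \eqref{eq:minmax}, and $a^pe^b\geq(a+1)^p$.
\end{proof}

\begin{remark}
After normalization, the kernels of Proposition~\ref{prop:eigenvalues} tend to $e^{bxy}$ as $p\to\infty$. The eigenfunctions of this kernel on $[-1,1]$ are oblate spheroidal functions, and $\Phi$ is the phase in the Liouville transformation of their differential equation. For the oscillatory kernel $e^{ibxy}$, Bonami and Karoui \cite{Bonami2017} used the corresponding transformation to express the eigenvalues through elliptic integrals, up to powers of the index. A formal version of this computation for the real exponent suggested the condition \eqref{eq:mu}. The proofs above do not use any result on spheroidal functions.
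\end{remark}

\section{Rescaled bases and minimal degree}\label{sec:variants}

\subsection{Rescaled bases}
The functions $k_{a,p}(\cdot,x_j)$ in \eqref{eq:system} may have very different sizes, and one may suspect that this alone causes the ill-conditioning. Rescaling them replaces $A$ with $AD$ for a diagonal matrix $D$. We show that the growth remains exponential, without trying to optimize the base.

\begin{proposition}\label{prop:scaled}
For all $N\geq2$, $p\geq N-1$, $a>0$, all sets of $N$ distinct real points, and all invertible real diagonal matrices $D$, we have $\cond(AD)\geq\gamma^{N/12}/(CN)$.
\end{proposition}
\begin{proof}
We may assume $m:=\lfloor(N-1)/4\rfloor\geq1$. After a reflection and a dilation, $X_+:=X\cap[0,\infty)$ has at least $2m+1$ points and maximum $1$. We may also assume that $D$ is positive and $\|AD\|_2=1$, so that $D_{jj}\leq(a+x_j)^{-p}$ for $x_j\in X_+$. The least singular value of $AD$ is at most its least eigenvalue, and $AD$ is similar to $D^{1/2}AD^{1/2}$. We pass to the principal submatrix of $X_+$ and argue as in \eqref{eq:minmax}. With $\ell(x):=p\log(a+x)$, this gives
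\begin{equation}\label{eq:scaled}
\frac1{\cond(AD)}\leq N\sup_{f\in L,\ \|f\|\leq1}\ \max_{0\leq x\leq1}|f(x)|^2e^{-\ell(x)}
\end{equation}
for every subspace $L$ of codimension at most $2m$.

Let $\delta:=(m/3)\log\gamma\leq p/8$, $J:=\{x\in[0,1]:\ell(x)-\ell(x^2)\leq\delta\}$, and $r:=\max(J\cap[0,1/2])>0$. We apply Theorem~\ref{thm:power} with $m$ points on $[-1,1]$ and, after a dilation, with $m$ points on $[-r,r]$. This gives a space $L$ whose unit ball satisfies
\[
|f|^2\leq Ce^{\ell(1)-3\delta}\ \text{ on }[0,1],\qquad |f|^2\leq Ce^{\ell(r^2)-3\delta}\ \text{ on }[0,r].
\]
We claim that $|f(x)|^2e^{-\ell(x)}\leq Ce^{-\delta}$ on $[0,1]$, which by \eqref{eq:scaled} concludes the proof. For $x\notin J$ this follows from \eqref{eq:pointwise}. For $x\in J$ with $x\geq1/2$, the concavity of $\ell$ gives $\ell(1)-\ell(x)\leq(\ell(x)-\ell(x^2))/x\leq2\delta$. For $x\leq r$ let $t:=r^2/(a+r^2)$. Then $p\log(1+t)\leq\ell(r)-\ell(r^2)\leq\delta$, so that $t<1/2$ and
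\[
\ell(r^2)-\ell(x)\leq-p\log(1-t)\leq2p\log(1+t)\leq2\delta .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:limits}
No such bound holds if rows and columns are both rescaled. Indeed $|a+\langle x,y\rangle|^2<(a+|x|^2)(a+|y|^2)$ for $x\neq y$, so the symmetric scaling of $A$ to unit diagonal tends to the identity as $p\to\infty$. This scaling changes the norm in which the data are measured. For the same reason, if $d\geq2$ and the points lie on a sphere centered at the origin of $\R^d$, then $\cond(A)\to1$ as $p\to\infty$.
\end{remark}

\subsection{Minimal degree}\label{sec:minimal}
A multivariate lower bound must therefore restrict the points or the degree. We consider the case where $N$ is the dimension of the native space, in which kernel interpolation coincides with polynomial interpolation \cite[Section 3]{Elefante2022}. The optimal base is then independent of $d$.

\begin{proposition}\label{prop:minimal}
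Let $d,p\geq1$ and $N=\binom{p+d}d$. The infimum of $\cond(A)$ over all $a>0$ and all unisolvent sets of $N$ points in $\R^d$ lies between $(3+2\sqrt2)^p/(9N)$ and $N^3(3+2\sqrt2)^p$.
\end{proposition}
\begin{proof}
In the native space the monomials $z^\zeta$, $|\zeta|\leq p$, are orthogonal, with $\|z^\zeta\|^2=a^{|\zeta|-p}(p-|\zeta|)!\,\zeta!/p!$ \cite[Section 4.1]{Elefante2022}. The first inequality in \eqref{eq:pointwise} holds on $\C^d$. The evaluation map is now bijective, so $\lambda_N$ is the minimum of $\sum_j|f(x_j)|^2/\|f\|^2$ over all $f\neq0$.

For the lower bound we dilate so that $\max_j|x_j|=1$, whence $\lambda_1\geq(a+1)^p$. As is customary for Vandermonde matrices, we test with $f(z):=T_p(z_1)$. Then $|f(x_j)|\leq1$ and $\|f\|^2\geq|T_p(i)|^2(a+1)^{-p}$, and the claim follows from $|T_p(i)|\geq(1+\sqrt2)^p/3$.

For the upper bound let $a:=\sqrt2-1$, and let $X$ maximize the modulus of the Vandermonde determinant in the closed unit ball $\Omega\subset\R^d$. The Lagrange polynomials are bounded by $1$ on $\Omega$, so $\max_\Omega|f|^2\leq N\sum_j|f(x_j)|^2$. Lundin's formula for the extremal function of $\Omega$ \cite[Section 5.4]{Klimek1991} states that a polynomial of degree at most $p$ satisfies
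\[
|f(z)|^2\leq\big(t+\sqrt{t^2-1}\big)^p\max_\Omega|f|^2,\qquad t:=|z|^2+|z_1^2+\dots+z_d^2-1|,\qquad z\in\C^d .
\]
Since $t\leq2|z|^2+1$, we have $t+\sqrt{t^2-1}\leq1/v$ with $v:=(|z|+\sqrt{1+|z|^2})^{-2}$. Moreover
\[
v(a+|z|^2)=av+\tfrac14(1-v)^2\geq a(1-a)=\frac{a+1}{3+2\sqrt2}.
\]
Finally, a computation on monomials shows that $\|f\|^2/N$ is the mean of $|(\xi_0/\sqrt a)^pf(\sqrt a\,\xi/\xi_0)|^2$ over the unit sphere $|\xi_0|^2+|\xi|^2=1$ of $\C^{d+1}$. Therefore
\[
\|f\|^2\leq N\sup_{z\in\C^d}\frac{|f(z)|^2}{(a+|z|^2)^p}\leq N^2\Big(\frac{3+2\sqrt2}{a+1}\Big)^p\sum_{j=1}^N|f(x_j)|^2 .
\]
Together with $\lambda_1\leq N(a+1)^p$ this proves the claim.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusions}
We have shown that, on the real line, no choice of the shift, the degree and the points avoids the exponential ill-conditioning of polynomial kernel matrices. The extra degrees of freedom with respect to polynomial interpolation do help, but only by lowering the optimal base from $3+2\sqrt2=5.828\ldots$ at $p=N-1$ to $\gamma=4.030\ldots$, which is approached exactly when $p/N\to\infty$. Since rescaling the translates is not sufficient either, these results support the use of a change of basis such as the one in \cite{Elefante2022}.

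Some questions remain open. We have not computed the absolute constants, and we do not know if $\gamma^{-N}\inf_p\kappa(N,p)$ converges. The optimal base for a fixed ratio $p/N>1$ is not determined by Theorem~\ref{thm:main}, and the base in Proposition~\ref{prop:scaled} is probably far from the truth. In several variables, Remark~\ref{rem:limits} suggests to restrict the problem to points that fill a given domain, and it would be interesting to know how the optimal base depends on its shape.

\begin{thebibliography}{10}

\bibitem{Barthelme2021}
S.~Barthelm\'e and K.~Usevich.
\newblock Spectral properties of kernel matrices in the flat limit.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 42:17--57, 2021.

\bibitem{Beckermann2000}
B.~Beckermann.
\newblock The condition number of real {V}andermonde, {K}rylov and positive definite {H}ankel matrices.
\newblock {\em Numer. Math.}, 85:553--577, 2000.

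\bibitem{Beckermann2017}
B.~Beckermann and A.~Townsend.
\newblock On the singular values of matrices with displacement structure.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.

\bibitem{Bonami2017}
A.~Bonami and A.~Karoui.
\newblock Spectral decay of time and frequency limiting operator.
\newblock {\em Appl. Comput. Harmon. Anal.}, 42:1--20, 2017.

\bibitem{Elefante2022}
G.~Elefante, W.~Erb, F.~Marchetti, E.~Perracchione, D.~Poggiali, and G.~Santin.
\newblock Interpolation with the polynomial kernels.
\newblock arXiv:2212.07658, 2022.

\bibitem{Fisher1980}
S.~D. Fisher and C.~A. Micchelli.
\newblock The $n$-width of sets of analytic functions.
\newblock {\em Duke Math. J.}, 47:789--801, 1980.

\bibitem{Gautschi1988}
W.~Gautschi and G.~Inglese.
\newblock Lower bounds for the condition number of {V}andermonde matrices.
\newblock {\em Numer. Math.}, 52:241--250, 1988.

\bibitem{Hedenmalm2021}
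H.~Hedenmalm and A.~Wennman.
\newblock Planar orthogonal polynomials and boundary universality in the random normal matrix model.
\newblock {\em Acta Math.}, 227:309--406, 2021.

\bibitem{Hormander1990}
L.~H\"ormander.
\newblock {\em An Introduction to Complex Analysis in Several Variables}.
\newblock North-Holland, third edition, 1990.

\bibitem{Karvonen2026}
T.~Karvonen and C.~J. Oates.
\newblock Why not to use the {G}aussian kernel.
\newblock arXiv:2608.26974, 2026.

\bibitem{Karvonen2022}
T.~Karvonen and Y.~Suzuki.
\newblock Approximation in {H}ilbert spaces of the {G}aussian and related analytic kernels.
\newblock arXiv:2209.12473.

\bibitem{Klimek1991}
M.~Klimek.
\newblock {\em Pluripotential Theory}.
\newblock Oxford University Press, 1991.

\bibitem{NIST}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors.
\newblock {\em NIST Handbook of Mathematical Functions}.
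\newblock Cambridge University Press, 2010.

\bibitem{Schaback1995}
R.~Schaback.
\newblock Error estimates and condition numbers for radial basis function interpolation.
\newblock {\em Adv. Comput. Math.}, 3:251--264, 1995.

\bibitem{Wendland2005}
H.~Wendland.
\newblock {\em Scattered Data Approximation}.
\newblock Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
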